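# A Short Proof of Convergence for the Random-Feature Based Newton Method in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-feature based Newton method (RFN) of Chang and Shahrampour minimizes an empirical risk over a reproducing kernel Hilbert space (RKHS), using a Hessian built from a Monte Carlo estimate of the Gram matrix. Its global linear and local superlinear convergence were deduced from the intrinsic-dimension matrix Bernstein inequality, which rests on Lieb's concavity theorem. In this paper, we give a self-contained proof with the same assumptions, the same rates, and the same number of features up to an absolute constant. The $k$-th power of the sampling error is a sum of terms that each involve at most $k$ features. Orthogonality and the Cauchy–Schwarz inequality therefore bound each power in terms of the preceding one, and this replaces the whole matrix concentration argument.

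## I. Introduction

Training a kernel model on data $\{(\mathbf x_i,y_i)\}_{i=1}^n$ amounts to solving
$$\min_{\mathbf w\in\mathbb R^n}\Big\{F(\mathbf w)\triangleq\frac1n\sum_{i=1}^n\ell\big(y_i,[\mathbf K\mathbf w]_i\big)+\frac\lambda2\,\mathbf w^\top\mathbf K\mathbf w\Big\},\tag{1}$$
where $\mathbf K$ is the Gram matrix, $\lambda>0$, and the loss $\ell$ is twice differentiable in its second argument. Newton's method needs few iterations on such problems, but each iteration solves a dense $n\times n$ system.

### A. Risk Minimization in RKHS

The Hessian of (1) is
$$\mathbf H(\mathbf w)=\frac1n\mathbf K\mathbf D(\mathbf w)\mathbf K+\lambda\mathbf K,\tag{2}$$
where $\mathbf D(\mathbf w)$ is diagonal with entries $\ell''(y_i,[\mathbf K\mathbf w]_i)$. Chang and Shahrampour [1] replace $\mathbf K$ in (2) by a random-feature estimate [2]. Their main result is that, with high probability, the resulting method converges linearly from any starting point and superlinearly near the minimizer.

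The difficulty is to bound the error of the estimate in spectral norm while paying only the *logarithm* of the effective rank of the sampled kernel. For this step, [1] quotes an intrinsic-dimension matrix Bernstein inequality [3], [4]. The proof of that inequality uses Lieb's concavity theorem [5], operator monotonicity of the logarithm, a bound on matrix moment generating functions, and a modified Laplace transform that removes the ambient dimension.

**Problem 1.** *Can the guarantees of RFN be proved directly, without this machinery and without increasing the order of the number of features?*

### B. Our Contributions

We solve Problem 1 as follows.

- We prove the required spectral norm bound from scratch (Lemma 4), using one orthogonal decomposition and the Cauchy–Schwarz inequality. The argument treats both ends of the spectrum together and never reorders a product of matrices. The effective rank enters through the second moment, so no separate step is needed to remove the dimension.
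- We deduce the Hessian bound (Lemma 1) and the global rate (Theorem 2) of [1]. A single induction gives both local rates (Theorem 3).
- Our feature count is deterministic, and it does not need a restriction on the accuracy that is imposed in the proof in [1]. Its absolute constant, which the statements of [1] leave unspecified, is larger than the one that proof yields.

Proofs not given in Section III are in the Appendix (Section V).

### C. Related Literature

**– Randomized Newton Methods:** Convergence rates for Newton's method with a sampled Hessian are established in [6], [7]. The passage from a Hessian bound to these rates is standard. Ours condenses the arguments of [1], [6] and the classical analysis of Newton's method [8, Theorem 1.2.5].

**– Matrix Concentration:** Intrinsic-dimension Bernstein inequalities are due to Hsu, Kakade and Zhang [9] and Minsker [10]. Several proofs of related bounds avoid Lieb's theorem. Oliveira [11] treats rank-one sums through the Golden–Thompson inequality. Mackey et al. [12] combine exchangeable pairs with a mean value trace inequality, followed by a differential inequality or the trace Hölder inequality. Tropp [13] bounds the expected norm by symmetrization and a trace inequality for reordering products. Each of these needs a trace inequality to handle noncommutativity, and the proof below needs none.

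**– Low-Degree Methods:** The closest work in technique is that of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [14]. They bound the moments of a Gaussian matrix series by letting it act on low-degree polynomials, through creation and annihilation operators. They point to a related strategy in Heidary's work on the Nelson–Nguyen conjecture. For non-Gaussian sums, they refer to universality principles and announce a forthcoming operator-theoretic treatment.

Our proof shares this low-degree viewpoint, but works directly with the distribution of the features. The decomposition we use is that of Hoeffding [15] and Efron and Stein [16], and inequality (10) is the familiar bound of total influence by degree [17]. The three-term splitting in (11) parallels the one behind Voiculescu's inequality for free sums (see [18]). We claim neither these ingredients nor the Bernstein-type bound as new. Our contribution is the short proof obtained by combining them.

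## II. Random-Feature Based Newton Method

### A. Notation

The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, and $\preceq$ is the semidefinite order. For random $n\times n$ matrices, we also use the inner product and norm
$$\langle\mathbf A,\mathbf B\rangle\triangleq\mathbb E\operatorname{Tr}(\mathbf A^\top\mathbf B),\qquad\|\mathbf A\|_{L^2}\triangleq\langle\mathbf A,\mathbf A\rangle^{1/2}.$$

### B. Random Features and the Composite Kernel

As in [1], let $\phi$ be a feature map with $|\phi|\le1$, let $\boldsymbol\omega$ be a random feature, and set $\mathbf z\triangleq[\phi(\mathbf x_1,\boldsymbol\omega),\dots,\phi(\mathbf x_n,\boldsymbol\omega)]^\top$. Thus $\|\mathbf z\|^2\le n$. The Gram matrix is
$$\mathbf K=\mathbf K_1+\mu\mathbf I,\qquad\mathbf K_1=\mathbb E[\mathbf z\mathbf z^\top],\qquad\mu>0.$$
From independent copies $\mathbf z_1,\dots,\mathbf z_m$ of $\mathbf z$, form the estimate and its error,
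$$\widehat{\mathbf K}\triangleq\frac1m\sum_{i=1}^m\mathbf z_i\mathbf z_i^\top+\mu\mathbf I,\qquad\mathbf S\triangleq\widehat{\mathbf K}-\mathbf K.$$
We assume $\mathbf K_1\ne\mathbf 0$, since otherwise $\mathbf S=\mathbf 0$ almost surely. The effective rank is $r\triangleq\operatorname{Tr}(\mathbf K_1)/\|\mathbf K_1\|\ge1$.

### C. Algorithm

Let $\widehat{\mathbf H}(\mathbf w)$ be (2) with $\widehat{\mathbf K}$ in place of $\mathbf K$ and with $\mathbf D(\mathbf w)$ unchanged. At iteration $t=0,1,\dots$, RFN draws its features and sets
$$\mathbf w_{t+1}=\mathbf w_t+\alpha_t\mathbf p_t,\qquad\mathbf p_t\triangleq-\widehat{\mathbf H}(\mathbf w_t)^{-1}\nabla F(\mathbf w_t).$$
In the local analysis, $\alpha_t=1$. In the global analysis, $\alpha_t>0$ satisfies the Armijo condition with a parameter $\beta\in(0,1)$:
$$F(\mathbf w_t+\alpha_t\mathbf p_t)\le F(\mathbf w_t)+\alpha_t\beta\,\mathbf p_t^\top\nabla F(\mathbf w_t).\tag{3}$$

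## III. Theoretical Results

We first state the Hessian bound, and then the global and local rates that follow from it.

### A. Norm Bound for Hessian Approximation

The assumptions are those of [1].

**Assumption 1.** There are constants $0<\gamma\le L$ and $\lambda_1<\infty$ such that $\gamma\mathbf I\preceq\mathbf H(\mathbf w)\preceq L\mathbf I$ and $\|\mathbf D(\mathbf w)\|\le\lambda_1$ for all $\mathbf w$.

**Assumption 2.** There is a constant $M>0$ such that $\|\mathbf H(\mathbf w)-\mathbf H(\mathbf w')\|\le M\|\mathbf w-\mathbf w'\|$ for all $\mathbf w,\mathbf w'$.

Write $\kappa\triangleq L/\gamma$, and let $\mathbf w^*$ be the minimizer of $F$. For $\epsilon,\delta\in(0,1)$, put $\bar\zeta\triangleq\lambda+3\lambda_1\|\mathbf K\|/n$ and
$$m(\epsilon,\delta)\triangleq n\left(\frac{16\,\bar\zeta^2\|\mathbf K_1\|}{\epsilon^2\gamma^2}+\frac{4\,\bar\zeta}{\epsilon\gamma}\right)\Big\lceil\log_4\frac r\delta\Big\rceil.\tag{4}$$

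**Lemma 1** (Hessian Approximation). *Under Assumption 1, if $m\ge m(\epsilon,\delta)$, then with probability at least $1-\delta$,*
$$\|\widehat{\mathbf H}(\mathbf w)-\mathbf H(\mathbf w)\|\le\epsilon\gamma\quad\text{for all }\mathbf w.\tag{5}$$

By Assumption 1, (5) implies
$$(1-\epsilon)\gamma\,\mathbf I\preceq\widehat{\mathbf H}(\mathbf w)\preceq(1+\epsilon)L\,\mathbf I.\tag{6}$$

**Discussion on the number of features:** The results of [1] are stated for
$$m=\Omega\left(\frac{\zeta^2n\|\mathbf K_1\|}{\epsilon^2\gamma^2}\log\frac r\delta\right),\qquad\zeta\triangleq\lambda+\frac{\lambda_1}{n}\big(\|\widehat{\mathbf K}\|+\|\mathbf K\|\big).\tag{7}$$
In the proof given there, the logarithm is $\log(8r/\delta)$, and the tolerance $\epsilon\gamma/\zeta$ for the Gram matrix is assumed to be at most $\frac32\|\mathbf K_1\|$. Since $\bar\zeta\le3\zeta$ for every draw of the features, that assumption gives
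$$m(\epsilon,\delta)\le162\,\frac{\zeta^2n\|\mathbf K_1\|}{\epsilon^2\gamma^2}\log\frac{8r}\delta.$$
Hence Lemma 1 and the theorems below contain the corresponding results of [1].

**Remark 1.** Without that assumption, the second term of (4) cannot be omitted. Take $n=1$, $\ell\equiv0$, $\lambda=1$ and $\lambda_1=0$. Let $\phi$ equal $1$ with a small probability $u$ and $0$ otherwise, and let $\mu=1-u$. Then $\gamma=\zeta=r=1$. For $\epsilon=1/5$ and $\delta=u/2$, the count in (7) tends to zero with $u$, so it allows $m=1$. Yet with probability $u>\delta$ the Hessian error is $1-u>\epsilon\gamma$. A unit step then multiplies $\mathbf w_0-\mathbf w^*$ by about $1/2$, so the local rate $\rho=1/3$ of Theorem 3 would fail too.

### B. Global Linear Convergence

**Theorem 2** (Global Convergence). *Under Assumption 1, suppose that iteration $t$ uses at least $m(\epsilon,\delta)$ features. Then, with probability at least $1-\delta$, every step size $0<\alpha_t\le2(1-\beta)(1-\epsilon)/\kappa$ satisfies (3), and every $\alpha_t>0$ satisfying (3) gives*
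$$F(\mathbf w_{t+1})-F(\mathbf w^*)\le(1-\rho_t)\big(F(\mathbf w_t)-F(\mathbf w^*)\big),\qquad\rho_t\triangleq\frac{2\alpha_t\beta}{(1+\epsilon)\kappa}.$$

### C. Local Superlinear Convergence

Near $\mathbf w^*$, a fixed accuracy gives a linear rate, and a geometrically improving accuracy gives a superlinear rate. Define
$$\nu\triangleq\frac{\epsilon}{1-\epsilon},\qquad\eta\triangleq\frac{M}{2(1-\epsilon)\gamma},\qquad\Delta_t\triangleq\mathbf w_t-\mathbf w^*.$$

**Theorem 3** (Local Convergence). *Under Assumptions 1 and 2, let $\nu<\rho<1$ and $\|\Delta_0\|\le(\rho-\nu)/\eta$, and run RFN with $\alpha_t=1$ for $t_0$ iterations. Each of the following holds with probability at least $1-t_0\delta$.*

*(i) If every iteration uses at least $m(\epsilon,\delta)$ features, then $\|\Delta_t\|\le\rho\|\Delta_{t-1}\|$ for $t=1,\dots,t_0$.*

*(ii) If iteration $t$ uses at least $m(\rho^t\epsilon,\delta)$ features, then $\|\Delta_t\|\le\rho^t\|\Delta_{t-1}\|$ for $t=1,\dots,t_0$.*

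*Proof.* Let $\tau=1$ in case (i) and $\tau=\rho$ in case (ii). By Lemma 1 and a union bound, with probability at least $1-t_0\delta$, every iteration $t<t_0$ satisfies (5) with $\tau^t\epsilon$ in place of $\epsilon$. In particular, it satisfies (6). Since $\nabla F(\mathbf w^*)=\mathbf 0$, the update reads
$$\widehat{\mathbf H}(\mathbf w_t)\Delta_{t+1}=\int_0^1\big[\widehat{\mathbf H}(\mathbf w_t)-\mathbf H(\mathbf w_t-u\Delta_t)\big]\Delta_t\,du.$$
The bracket has norm at most $\tau^t\epsilon\gamma+Mu\|\Delta_t\|$, so (6) gives
$$\|\Delta_{t+1}\|\le\big(\tau^t\nu+\eta\|\Delta_t\|\big)\|\Delta_t\|.$$
Suppose $\|\Delta_t\|\le\tau^t\|\Delta_0\|$, which is true for $t=0$. Then the factor in parentheses is at most $\tau^t\rho\le\tau$, so the supposition also holds for $t+1$. Thus $\|\Delta_{t+1}\|\le\tau^t\rho\|\Delta_t\|$ for all $t<t_0$, which proves both claims. ∎

## IV. Conclusion

We proved the global and local convergence of RFN with the rates and the order of features obtained in [1], without appealing to a matrix concentration theorem. The probabilistic step uses only the mean, the variance and the size of each summand, together with the fact that a $k$-th power involves at most $k$ features at a time.

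## V. Appendix

The following estimate takes the place of the matrix Bernstein inequality.

**Lemma 4** (Moment Bound). *For every integer $q\ge1$,*
$$\mathbb E\|\mathbf S\|^{2q}\le r\,\theta^{2q},\qquad\theta\triangleq2\sqrt{\frac{qn\|\mathbf K_1\|}{m}}+\frac{qn}{m}.$$

### A. Proof of Lemma 4

Let $b\triangleq n/m$ and write $\mathbf S=\sum_{i=1}^m\mathbf Y_i$, where $\mathbf Y_i\triangleq(\mathbf z_i\mathbf z_i^\top-\mathbf K_1)/m$. Both $\mathbf z_i\mathbf z_i^\top$ and $\mathbf K_1$ lie between $\mathbf 0$ and $n\mathbf I$, so
$$\mathbb E\mathbf Y_i=\mathbf 0,\qquad\|\mathbf Y_i\|\le b,\qquad\mathbb E\mathbf Y_i^2=\frac{\mathbb E\big[\|\mathbf z\|^2\mathbf z\mathbf z^\top\big]-\mathbf K_1^2}{m^2}\preceq\frac bm\mathbf K_1.\tag{8}$$

For a square-integrable matrix function $\mathbf A$ of $\mathbf z_1,\dots,\mathbf z_m$, let $P_i\mathbf A$ be its average over $\mathbf z_i$, and let $Q_i\mathbf A\triangleq\mathbf A-P_i\mathbf A$. By independence, these maps are commuting orthogonal projections for $\langle\cdot,\cdot\rangle$. Since $P_i\mathbf A$ is independent of $\mathbf Y_i$, (8) gives
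$$\sum_i\|\mathbf Y_iP_i\mathbf A\|_{L^2}^2=\sum_i\big\langle P_i\mathbf A,(\mathbb E\mathbf Y_i^2)P_i\mathbf A\big\rangle\le b\|\mathbf K_1\|\,\|\mathbf A\|_{L^2}^2.\tag{9}$$

*Step 1: Low degree.* Say that $\mathbf A$ has *degree at most $q$* if it is a sum of terms that each depend on at most $q$ of the $\mathbf z_i$. Expanding the identity map $\prod_i(P_i+Q_i)$ splits $\mathbf A$ into the orthogonal pieces
$$\mathbf A_{\mathcal I}\triangleq\prod_{i\in\mathcal I}Q_i\prod_{i\notin\mathcal I}P_i\,\mathbf A,\qquad\mathcal I\subseteq\{1,\dots,m\}.$$
If $\mathbf A$ has degree at most $q$, then $\mathbf A_{\mathcal I}=\mathbf 0$ for $|\mathcal I|>q$, because $Q_i$ annihilates every term that does not depend on $\mathbf z_i$. As $Q_i\mathbf A=\sum_{\mathcal I\ni i}\mathbf A_{\mathcal I}$, it follows that
$$\sum_i\|Q_i\mathbf A\|_{L^2}^2=\sum_{\mathcal I}|\mathcal I|\,\|\mathbf A_{\mathcal I}\|_{L^2}^2\le q\,\|\mathbf A\|_{L^2}^2.\tag{10}$$

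*Step 2: One multiplication by $\mathbf S$.* Let $\mathbf A$ and $\mathbf B$ have degree at most $q$. In $\langle\mathbf A,\mathbf Y_i\mathbf B\rangle$, split both matrices using $P_i+Q_i$. The term $\langle P_i\mathbf A,\mathbf Y_iP_i\mathbf B\rangle$ vanishes on averaging over $\mathbf z_i$. Applying Cauchy–Schwarz to the other three terms, with (9), (10) and $\|\mathbf Y_i\|\le b$, we obtain
$$\begin{aligned}
\langle\mathbf A,\mathbf S\mathbf B\rangle&=\sum_i\Big(\langle Q_i\mathbf A,\mathbf Y_iP_i\mathbf B\rangle+\langle\mathbf Y_iP_i\mathbf A,Q_i\mathbf B\rangle+\langle Q_i\mathbf A,\mathbf Y_iQ_i\mathbf B\rangle\Big)\\
&\le\Big(2\sqrt{qb\|\mathbf K_1\|}+qb\Big)\|\mathbf A\|_{L^2}\|\mathbf B\|_{L^2}=\theta\,\|\mathbf A\|_{L^2}\|\mathbf B\|_{L^2}.
\end{aligned}\tag{11}$$

*Step 3: Iteration.* The power $\mathbf S^k=\sum\mathbf Y_{i_1}\cdots\mathbf Y_{i_k}$ has degree at most $k$. For $2\le k\le q$, taking $\mathbf A=\mathbf S^k$ and $\mathbf B=\mathbf S^{k-1}$ in (11) gives
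$$\|\mathbf S^k\|_{L^2}\le\theta\,\|\mathbf S^{k-1}\|_{L^2}.$$
By independence and (8), $\|\mathbf S\|_{L^2}^2=\sum_i\operatorname{Tr}\mathbb E\mathbf Y_i^2\le b\operatorname{Tr}(\mathbf K_1)\le r\theta^2$. Since $\mathbf S$ is symmetric,
$$\mathbb E\|\mathbf S\|^{2q}\le\|\mathbf S^q\|_{L^2}^2\le r\,\theta^{2q}.\qquad∎$$

### B. Proof of Lemma 1

Take $q=\lceil\log_4(r/\delta)\rceil$ and $s=\epsilon\gamma/\bar\zeta$. By Lemma 4 and Markov's inequality, $\|\mathbf S\|\le2\theta$ with probability at least $1-r4^{-q}\ge1-\delta$. On this event, the arithmetic–geometric mean inequality and (4) give
$$\|\mathbf S\|\le2\theta\le\frac s2+\frac{qn}{m}\Big(\frac{8\|\mathbf K_1\|}{s}+2\Big)\le s.\tag{12}$$
For every $\mathbf w$, with $\zeta$ as in (7),
$$\|\widehat{\mathbf H}(\mathbf w)-\mathbf H(\mathbf w)\|=\Big\|\lambda\mathbf S+\frac1n\big(\widehat{\mathbf K}\mathbf D(\mathbf w)\mathbf S+\mathbf S\mathbf D(\mathbf w)\mathbf K\big)\Big\|\le\zeta\|\mathbf S\|.\tag{13}$$
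Finally, (2) gives $\gamma\le\|\mathbf H(\mathbf w)\|\le\bar\zeta\|\mathbf K\|$, so $s\le\|\mathbf K\|$. Hence $\|\widehat{\mathbf K}\|\le2\|\mathbf K\|$ and $\zeta\le\bar\zeta$, and (13) is at most $\bar\zeta s=\epsilon\gamma$. ∎

**Remark 2.** The event $\|\mathbf S\|\le2\theta$ does not involve $s$, so one may instead take $s=\epsilon\gamma/\zeta$ in (12), with the random $\zeta$ of [1] and any $\epsilon>0$. When $s\le\frac32\|\mathbf K_1\|$, this yields (5) on that event as soon as $m\ge16\,n\|\mathbf K_1\|s^{-2}\log(8r/\delta)$. The appendix of [1] has the same expression with $4$ in place of $16$.

### C. Proof of Theorem 2

By Lemma 1, (6) holds with probability at least $1-\delta$. On this event, put $\mathbf g\triangleq\nabla F(\mathbf w_t)$ and
$$d\triangleq-\mathbf p_t^\top\mathbf g=\mathbf p_t^\top\widehat{\mathbf H}(\mathbf w_t)\mathbf p_t=\mathbf g^\top\widehat{\mathbf H}(\mathbf w_t)^{-1}\mathbf g.$$
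The lower bound in (6) gives $(1-\epsilon)\gamma\|\mathbf p_t\|^2\le d$. By $L$-smoothness,
$$F(\mathbf w_t+\alpha\mathbf p_t)-F(\mathbf w_t)\le-\alpha d+\frac{L\alpha^2}{2}\|\mathbf p_t\|^2\le-\alpha d\Big(1-\frac{\alpha\kappa}{2(1-\epsilon)}\Big).$$
For $0<\alpha\le2(1-\beta)(1-\epsilon)/\kappa$, the right side is at most $-\alpha\beta d$, which is (3).

Strong convexity and the upper bound in (6) give
$$2\gamma\big(F(\mathbf w_t)-F(\mathbf w^*)\big)\le\|\mathbf g\|^2\le(1+\epsilon)L\,d.$$
Any step satisfying (3) therefore lowers $F$ by at least $\alpha_t\beta d\ge\rho_t\big(F(\mathbf w_t)-F(\mathbf w^*)\big)$. ∎
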